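# Curriculum Learning Transfers Representations: An Imperfect Teacher Beats the Ideal Difficulty Score

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what a student can learn from a teacher network that does nothing but sort the training examples by margin. The inputs are Gaussian in $\mathbb R^d$, the labels are arbitrary, and the teacher is a linear head on a representation of any depth. We prove that if the head carries an inverse-polynomial amount of Gaussian noise, then $O(\log (d/\varepsilon))$ independent sorted lists reveal, in polynomial time and to accuracy $\varepsilon$, the direction of any non-negligible ReLU unit that is linearly decodable from the representation. A small student can therefore match any bounded-norm one-hidden-layer network built from such units, whatever its width, signs, biases or geometry. When the teacher itself has one hidden layer, a single list suffices. Under a standard lattice assumption, such tasks cannot in general be learned from unsorted examples, nor from examples sorted by the ideal difficulty score. A transferred curriculum can thus be superpolynomially more useful than the ideal curriculum it approximates.

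## 1 Introduction

A person who teaches a subject passes on more than the right answers. By deciding which exercises are easy and which are hard, teachers disclose how they think about the subject. Curriculum learning (Bengio et al., 2009) brings such orderings to machine learning.

Weinshall, Cohen and Amir (2018) gave the idea two concrete forms. Their theory ranks an example by its *ideal difficulty score*, which is its loss under the optimal hypothesis. Their experiments take a large network pre-trained on another task, fit a linear classifier to its representation, and rank by that classifier's margin. Only the ranking reaches the student, a small network that cannot use the large one at test time. They regarded the second ranking as an approximation of the first, and they found that it improved final accuracy mainly on hard tasks.

Two questions remain. How much of the teacher's representation can a ranking carry? And what is lost when the teacher's ranking replaces the ideal one?

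Later theory has addressed other aspects of curricula: single steps on convex losses (Weinshall & Amir, 2020), the shape of the objective (Hacohen & Weinshall, 2019), and single-layer models (Saglietti et al., 2022). Large computational gains are known for parities, when the easy inputs are designed by hand (Cornacchia & Mossel, 2023; Abbe et al., 2023). Any small circuit can be learned from a training distribution that deliberately encodes it (Medvedev et al., 2026). The teacher studied here encodes nothing, and need not know the task. Work on distillation gives the student more than a ranking: the representation itself (Boix-Adserà, 2024), random projections of it (Gupta & Karmalkar, 2025), or random majorities of its gates (Daniely, 2026).

In Section 2 we answer the first question. Say that the teacher *knows* a ReLU unit if the unit is approximately a linear function of the teacher's representation. We prove that logarithmically many rankings, made with slightly noisy heads, reveal any such unit in polynomial time. The rest of the representation is arbitrary, and may dominate the scores.

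For comparison, consider learning a one-hidden-layer network from Gaussian inputs and *real-valued* outputs. Published polynomial-time algorithms assume linear independence of tensor powers of the hidden weights (Awasthi et al., 2021), positive output weights (Zheng, 2026; Diakonikolas et al., 2026), or few negative ones (arXiv:2612.46329). The unrestricted problem is cryptographically hard (Li et al., 2025). With a teacher's rankings none of these restrictions is needed, and the labels may be binary.

In Section 3 we train the student and answer the second question. The results can be summarized in two statements. (i) With transferred rankings, a small network efficiently matches every bounded-norm one-hidden-layer network whose units the teacher knows. (ii) On some of these tasks no efficient student beats random guessing, either without a curriculum or with the ideal one.

## 2 Theoretical analysis

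Section 2.1 sets up the model. Section 2.2 proves the main theorem, which applies to any teacher. Section 2.3 shows that one ranking is enough when the teacher is shallow.

### 2.1 Notations and definitions

An example is a pair $(x,y)$ with $x\sim N(0,I_d)$, $d\ge2$, and $y\in\{\pm1\}$. The law of $y$ given $x$ is arbitrary. For a function $f$ we write $\|f\|^2=\mathbb E f(x)^2$. The orthogonal projection on a subspace $V$ is $P_V$, and $P_V^\perp=I-P_V$. Running time counts arithmetic operations on real numbers, with eigenvalue and singular value decompositions at polynomial cost. We do not analyze bit precision.

A *unit* is a function $u_{w,b}(x)=\max(0,w\cdot x-b)$ with $\|w\|=1$ and $b\ge0$. Its *activity* is $\Pr(w\cdot x>b)$. Requiring $b\ge0$ loses nothing, since negating $(w,b)$ changes the unit by an affine function.

**Definition 1 (Transfer Ranking).** A teacher consists of a square-integrable representation $\phi:\mathbb R^d\to\mathbb R^m$ and a distribution $N(\bar a,\Sigma)$ over heads. To produce a ranking, it draws one head $a$ and $n$ fresh examples, and gives each example the score
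$$s=y\,a\cdot\phi(x)+\xi .$$
Given $a$, the triples $(x,y,\xi)$ are i.i.d., and $\mathbb E[\xi\mid x,y,a]=0$. The student receives the $n$ pairs $(x,y)$ in order of decreasing score, with ties broken at random, and nothing else. Different rankings are independent. For $B\ge1$, the teacher is *$B$-bounded* if $\Sigma\succeq B^{-2}I$ and $\mathbb E s^4\le B^4$.

With $\xi=0$ this is sorting by the margin of a linear classifier. A centered Gumbel $\xi$ gives sampling without replacement that is biased towards easy examples. The mean head $\bar a$ may have been trained on any task.

The noise in the head can be added on purpose, and it can also come from fitting. A least-squares head, fitted on a design $\Phi$ of full column rank to targets with $N(0,\sigma^2)$ noise, has $\Sigma\succeq\sigma^2\|\Phi\|_{\rm op}^{-2}I$.

**Definition 2 (Known Unit).** A $B$-bounded teacher *knows the unit $u$ within $\chi$* if $\|u-c\cdot\phi-f_0\|\le\chi$ for some $c\in\mathbb R^m$ with $\|c\|\le B$ and some affine function $f_0$.

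This is a form of the linear representation hypothesis used by Boix-Adserà (2024). Neither party is told $c$.

**Polynomials.** Let $\mathcal P_t$ be the space of homogeneous polynomials $p(z)=\sum_{|\mu|=t}p_\mu z^\mu$ on $\mathbb R^d$. We identify them with symmetric tensors, so that $\langle p,q\rangle=\sum_\mu\frac{\mu!}{t!}p_\mu q_\mu$. The product $pq$ is the orthogonal projection of $p\otimes q$ on the symmetric tensors. For a unit vector $w$ let $\psi_t=(w\cdot z)^t$. Then
$$\|pq\|\le\|p\|\|q\|,\qquad \|\psi_t\|=1,\qquad \langle p,\psi_t\rangle=p(w).\tag{1}$$

Let $\mathrm{He}_k$ be the probabilists' Hermite polynomials and $h_k=\mathrm{He}_k/\sqrt{k!}$. The map
$$Hp(x)=\frac1{\sqrt{t!}}\sum_\mu p_\mu\prod_i\mathrm{He}_{\mu_i}(x_i)$$
is an isometry from $\mathcal P_t$ onto the Hermite polynomials of degree $t$, and $H\psi_t(x)=h_t(w\cdot x)$.

Throughout, $r$ ranges over the $d+1$ polynomials $1,z_1,\dots,z_d$. For a function $f$, define a symmetric operator $M^r_f$ on $\mathcal P_t$ by
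$$\langle p,M^r_f\,q\rangle=\mathbb E\big[f(x)\,H(pqr)(x)\big].$$

### 2.2 Transfer from an arbitrary teacher

The student maintains a subspace of $\mathcal P_t$ that has polynomial dimension and nearly contains $\psi_t$. It raises $t$ until $w$ can be read off. This outline is due to Liu & Li (2022) and Diakonikolas & Kane (2024), who observe moments that are positive combinations of a few rank-one tensors. Our student has no unbiased estimate of the teacher's moments, and these moments are neither positive nor of low rank. Lemmas 2 and 3 address these difficulties.

#### A unit contributes a rank-one term in every degree

**Lemma 1.** Let $t\ge2$.

(a) $\|M^r_f\|_F\le\|f\|$, and $M^r_f=0$ if $f$ is affine.

(b) For $u=u_{w,b}$ we have $M^r_u=\omega_r\,\psi_t\psi_t^\top$ with $|\omega_r|\le1$. If $u$ has activity at least $\alpha$, then $|\omega_r|\ge\alpha/(7t^2\sqrt d)$ for some $r$.

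*Proof.* (a) Let $k=2t+\deg r$, and let $Hf_k$ be the degree-$k$ Hermite component of $f$. In an orthonormal basis $(p_i)$, the entries of $M^r_f$ are $\langle f_k,p_i\otimes p_j\otimes r\rangle$. The tensors $p_i\otimes p_j\otimes r$ are orthonormal, so Bessel's inequality gives the bound. If $f$ is affine then $f_k=0$.

(b) Write $u=\sum_k\hat u_kh_k(w\cdot x)$. By (1), $\langle p,M^r_uq\rangle=\hat u_k\,r(w)p(w)q(w)$. Hence $\omega_r=\hat u_kr(w)$, and $|\hat u_k|\le\|u\|\le1$.

Let $g$ be the standard normal density. Integrating by parts twice gives
$$\hat u_k=g(b)h_{k-2}(b)/\sqrt{k(k-1)}.$$
As in Awasthi et al. (2021), we use two consecutive degrees. The Christoffel–Darboux identity at the point $b$ gives
$$1\le\sum_{i<j}h_i^2=j(h_{j-1}^2+h_j^2)-b\sqrt j\,h_{j-1}h_j\le j\big(1+\tfrac b2\big)(h_{j-1}^2+h_j^2).$$
Taking $j=2t-1$ yields $\max(\hat u_{2t}^2,\hat u_{2t+1}^2)\ge g(b)^2/(8t^3(2+b))$.

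The Gaussian tail bound $\alpha\le g(b)\min(\sqrt{\pi/2},1/b)$ implies $g(b)^2/(2+b)\ge\alpha^2/5$. So one of the two coefficients has absolute value at least $\alpha/(7t^2)$. In the even case take $r=1$. In the odd case take $r=z_i$ with $|w_i|\ge1/\sqrt d$. ∎

#### Noise in the head prevents cancellation

The rest of the teacher might cancel this rank-one term. The next lemma shows that this is unlikely when the term has a random coefficient. Its first step is the spectral averaging identity from the theory of random operators (Simon & Wolff, 1986).

**Lemma 2.** Let $M_0$ be a fixed real symmetric matrix, $\psi$ a fixed unit vector, and $A$ a real random variable with density at most $D$. Let $M=M_0+A\psi\psi^\top$ and $\kappa,\delta>0$. With probability at least $1-\delta$, every subspace $V$ with $\|P_V^\perp M\|_{\rm op}\le\kappa$ satisfies
$$\operatorname{dist}(\psi,V)^2\le4\pi D\kappa/\delta .$$

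*Proof.* Let $\zeta=(M-\mathrm i\kappa)^{-1}\psi$ and $G(A)=\psi^\top\zeta$. By the spectral theorem, $\operatorname{Im}G(A)=\kappa\|\zeta\|^2>0$. The Sherman–Morrison formula gives $G(A)=1/(A+1/G(0))$. Write $1/G(0)=v_1-\mathrm iv_2$ with $v_2>0$. Then
$$\kappa\|\zeta\|^2=\frac{v_2}{(A+v_1)^2+v_2^2}.$$
The right side integrates to $\pi$ over $A\in\mathbb R$. By Markov's inequality, $\kappa\|\zeta\|^2\le\pi D/\delta$ with probability at least $1-\delta$. Finally, $\psi=M\zeta-\mathrm i\kappa\zeta$ gives $\|P_V^\perp\psi\|\le2\kappa\|\zeta\|$. ∎

#### Ranks can replace scores

The student cannot form $M^r_{a\cdot\phi}$, since it never sees a score. Lemma 2, however, only asks for a small subspace that nearly contains the range of the operator. We obtain one by slicing the sorted list, as in sliced inverse regression (Li, 1991).

Let $U\subseteq\mathcal P_t$ have orthonormal basis $p_1,\dots,p_N$. Let $Z^r(x)$ be the matrix with entries $H(p_ip_jr)(x)$, regarded as an operator on $U$. Fix $\lambda$ with $1/\lambda$ a positive integer, let $L=\lambda^{-4}$, and let $n$ be a multiple of $L$.

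**Select.** Cut the ranking into $L$ consecutive *lessons* of equal length, and compute
$$\hat Y_{\ell,r}=\frac1n\sum_{(x,y)\in\text{lesson }\ell}y\,Z^r(x).$$
Return the span $V\subseteq U$ of all eigenvectors of these matrices whose eigenvalues exceed $\lambda^5$ in absolute value.

**Lemma 3.** Fix $U$, and fix a head $a$ with $\mathbb E[s^4\mid a]\le B_1^4$. Let $F=a\cdot\phi$. With probability at least $1-2(d+1)N\lambda^{-9}n^{-1/4}$,
$$\dim V\le K:=4(d+1)\lambda^{-10}\qquad\text{and}\qquad\|P_V^\perp P_UM^r_FP_U\|_{\rm op}\le5B_1\lambda\ \text{ for all }r.$$

Note that $K$ does not depend on $N$.

*Proof.* Attach to each example its quantile $\theta$ in the distribution of scores, randomized at atoms. Then $\theta$ is uniform on $(0,1)$, $s=S(\theta)$ for a nonincreasing function $S$, and the list is sorted by increasing $\theta$. Let
$$I_\ell=\big(\tfrac{\ell-1}L,\tfrac\ell L\big],\qquad Y_{\ell,r}=\mathbb E\big[y\,1\{\theta\in I_\ell\}Z^r(x)\big].$$
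We have $Y_{\ell,r}=P_UM^r_fP_U$ for $f(x)=\mathbb E[y1\{\theta\in I_\ell\}\mid x]$. Lemma 1(a) therefore gives $\|Y_{\ell,r}\|_F\le L^{-1/2}=\lambda^2$.

*Sampling error.* By (1), $\mathbb E\|Z^r\|_F^2\le N^2$. If lesson $\ell$ consisted exactly of the examples with $\theta\in I_\ell$, the expected Frobenius error of $\hat Y_{\ell,r}$ would be at most $Nn^{-1/2}$.

The first $\ell n/L$ examples and the examples with $\theta\le\ell/L$ form nested sets. Their sizes differ by the deviation of a binomial variable from its mean, which is at most $\sqrt n/2$ in expectation. Hence lesson $\ell$ differs from $\{\theta\in I_\ell\}$ in at most $\sqrt n$ examples in expectation. By Cauchy–Schwarz, these add at most $Nn^{-1/4}$ to the expected error.

By Markov's inequality and a union bound, with the stated probability $\|\hat Y_{\ell,r}-Y_{\ell,r}\|_F\le\lambda^5$ for all $\ell,r$. Assume this event.

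*Dimension.* Each of the $(d+1)L$ matrices $\hat Y_{\ell,r}$ has Frobenius norm at most $2\lambda^2$. It therefore contributes at most $4\lambda^{-6}$ dimensions.

*Range.* Let $s_\ell$ be the mean of $S$ on $I_\ell$, and let $\bar S=\sum_\ell s_\ell1_{I_\ell}$. Clipping $S$ to $[-R,R]$ changes it by at most $B_1^2/R$ in $L^2$. The clipped function is monotone, so its oscillations on the intervals $I_\ell$ sum to at most $2R$. It is thus within $2R/\sqrt L$ of a step function on these intervals. Since $\bar S$ is the best such step function for $S$, the choice $R=B_1/\lambda$ gives $\|S-\bar S\|_{L^2}\le3B_1\lambda$.

Because $\mathbb E[ys\mid x]=F(x)$,
$$P_UM^r_FP_U=\sum_\ell s_\ell Y_{\ell,r}+\mathbb E\big[y\,(S-\bar S)(\theta)\,Z^r(x)\big].$$
The last term has norm at most $3B_1\lambda$, by Lemma 1(a). In the sum, $\|P_V^\perp Y_{\ell,r}\|_{\rm op}\le2\lambda^5$ and $\sum_\ell|s_\ell|\le LB_1$. The sum therefore contributes at most $2B_1\lambda$. ∎

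#### The subspaces have short descriptions

The degree will be polynomial in $d$, so coefficients cannot be listed. A *train* of width $W$ represents a polynomial as
$$p(z)=C_1(z_1)C_2(z_2)\cdots C_d(z_d),$$
where $C_i(z_i)=\sum_kC_{i,k}z_i^k$ is a matrix of size at most $W\times W$. Widths add under sums. They multiply under products, by taking Kronecker products.

The value $Hp(x)$ is computed by replacing $z_i^k$ with $\mathrm{He}_k(x_i)$ and dividing by $\sqrt{t!}$. The inner product of two trains is $\frac1{t!}\prod_i\sum_kk!\,C_{i,k}\otimes C'_{i,k}$. So orthonormalization and Select take time polynomial in the size of their input. Trains are used for Hermite polynomials of symmetric tensors also in arXiv:2612.50967.

Identify $p$ isometrically with the array $(\sqrt{\mu!/t!}\,p_\mu)_\mu$ indexed by $\{0,\dots,t\}^d$. Its $j$-th *unfolding* is the matrix whose row index is $(\mu_1,\dots,\mu_j)$ and whose column index comprises the remaining indices. We use two standard facts about an array given as a train (Oseledets, 2011):

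- The truncated singular value decomposition of any unfolding can be computed in polynomial time, again as a train.
- A train whose widths equal the ranks of the unfoldings can be computed in polynomial time.

The next lemma adapts the trimming step of Landau, Vazirani & Vidick (2015).

**Lemma 4 (Trim).** Let $V\subseteq\mathcal P_t$ be given by trains, with $\dim V\le K$, and let $\eta>0$. In polynomial time one can compute $\tilde V\subseteq\mathcal P_t$, spanned by at most $K$ trains of width at most $4d^2(t+1)K/\eta^2$, such that for every unit vector $w$
$$\operatorname{dist}(\psi_t,\tilde V)^2\le\operatorname{dist}(\psi_t,V)^2+\eta .$$

*Proof.* Stack an orthonormal basis $(q_i)$ of $V$ into an array $X$ with indices $(\mu_1,\dots,\mu_d,i)$. Then $\|X\|_F^2\le K$. Let $\tau=\eta/(2d\sqrt{t+1})$. For $j=1,\dots,d-1$ in turn, delete the singular values of the $j$-th unfolding that are at most $\tau$. Let $\tilde V$ be spanned by the resulting slices $\tilde q_i$.

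Each unfolding is block diagonal, with blocks indexed by $\mu_1+\dots+\mu_j$. Truncation respects these blocks, so $\tilde q_i\in\mathcal P_t$.

After step $j$, the $j$-th unfolding has rank at most $K/\tau^2$. A later step multiplies its own unfolding on the right by a projection. This acts only on column indices of the $j$-th unfolding, so it cannot raise that rank. The bound on the width follows.

Each step is also a multiplication on the left by a projection, which does not involve the index $i$. Hence $\tilde q_i=\Pi q_i$ for a single contraction $\Pi$. Choose a unit vector $e$ with $\langle X,\psi_t\otimes e\rangle=\|P_V\psi_t\|$.

By the binomial theorem, each unfolding of $\psi_t\otimes e$ has rank at most $t+1$. Its nuclear norm is therefore at most $\sqrt{t+1}$. So each step changes $\langle X,\psi_t\otimes e\rangle$ by at most $\tau\sqrt{t+1}$. Since $\sum_ie_i\tilde q_i$ has norm at most $1$, we obtain $\|P_{\tilde V}\psi_t\|\ge\|P_V\psi_t\|-\eta/2$. This implies the claim. ∎

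#### A subspace of high degree reveals the direction

**Lemma 5 (Read).** Let $0<\varepsilon\le1$ and $T\ge20d/\varepsilon^2$. Let $V\subseteq\mathcal P_T$ be given by trains, with $1\le\dim V\le K$. In polynomial time one can sample a point $x$ with the following property. For every unit vector $w$ with $\operatorname{dist}(\psi_T,V)\le1/8$, with probability at least $1/(30K)$ one of $\pm x/\|x\|$ is within $\varepsilon$ of $w$.

*Proof.* Let $\Gamma$ be the product of $d$ Gauss–Hermite quadrature measures with $T+3$ nodes each. It agrees with $N(0,I_d)$ on polynomials of degree at most $2T+5$ in each variable. In particular, $H$ is an isometry from $\mathcal P_T$ into $L^2(\Gamma)$.

Pick $q$ uniformly from an orthonormal basis $(q_i)$ of $V$, and draw $x$ with probability $\Gamma(x)Hq(x)^2$. This can be done one coordinate at a time, because all marginals are products of small matrices.

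Consider first the probability measure $\Gamma(x)h_T(w\cdot x)^2$. By exactness of the quadrature and the Hermite recurrence, under this measure
$$\mathbb E(w\cdot x)^2=2T+1,\qquad\mathbb E(w\cdot x)^4=6T^2+6T+3,\qquad\mathbb E\|x-(w\cdot x)w\|^2=d-1.$$
Let $E$ be the set where $(w\cdot x)^2\ge T$ and $\|x-(w\cdot x)w\|^2\le20d$. By the Paley–Zygmund and Markov inequalities, $E$ has measure at least $\frac3{20}-\frac1{20}=\frac1{10}$. On $E$, one of $\pm x/\|x\|$ is within $\sqrt{20d/T}\le\varepsilon$ of $w$.

Now let $p=P_V\psi_T$. By Cauchy–Schwarz, $Hp(x)^2\le\sum_iHq_i(x)^2$. So the sampled point lies in $E$ with probability at least
$$\frac1K\|1_EHp\|_{L^2(\Gamma)}^2\ge\frac1K\Big(\frac1{\sqrt{10}}-\frac18\Big)^2\ge\frac1{30K}.\qquad∎$$

#### Rankings transfer the units that the teacher knows

**Theorem 1.** Let $B\ge1$ and $\alpha,\varepsilon,\delta\in(0,\frac12]$, and let $J=\lceil\log_2(20d/\varepsilon^2)\rceil$. There are $n$ and $1/\chi$, polynomial in $d,B,1/\alpha,1/\varepsilon,1/\delta$, and a student whose running time is polynomial in the same quantities, such that the following holds for every $B$-bounded teacher and every law of the labels.

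The student reads $J$ transfer rankings of $n$ examples each and outputs a list of unit vectors. If $u_{w,b}$ has activity at least $\alpha$ and the teacher knows it within $\chi$, then with probability at least $1-\delta$ the list contains a vector within $\varepsilon$ of $w$.

*Proof.* Set
$$T=2^J,\qquad\delta_0=\frac\delta{5J},\qquad B_1=\frac B{\delta_0},\qquad D=\frac{7B^2T^2\sqrt d}\alpha,\qquad\eta=\frac1{128T}.$$
Let $1/\lambda=\lceil76DB_1/(\eta\delta_0)\rceil$ and $\chi=\lambda$, and let $K$ be as in Lemma 3. Let $n$ be the least multiple of $L$ for which Lemma 3, with $N=K^2$, has failure probability at most $\delta_0$.

The student starts with $V_1=\mathcal P_1$. For $t=2,4,\dots,T$ it performs three steps:

1. Let $U_t=\operatorname{span}\{pq:p,q\in V_{t/2}\}$.
2. Apply Select to $U_t$, using the next ranking, to obtain $V_t'$.
3. Apply Trim to $V'_t$, with parameter $\eta$, to obtain $V_t$.

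It stops with an empty list if some $V_t'$ has dimension above $K$ or some $V_t$ is zero. Otherwise it draws $\lceil30K\ln(1/\delta_0)\rceil$ points from $V_T$ by Lemma 5, and outputs $\pm x/\|x\|$ for each nonzero point. Every round ends with the same polynomial bounds on dimension and width, so the running time is polynomial.

Fix $u=u_{w,b}$ as in the statement, and let $e_t=\operatorname{dist}(\psi_t,V_t)^2$. Condition on the earlier rounds, so that $U=U_t$ is fixed, and suppose that $e_{t/2}\le1/64$. We claim that with probability at least $1-4\delta_0$,
$$e_t\le2e_{t/2}+2\eta.\tag{2}$$

*Step 1.* Let $p$ be the normalized projection of $\psi_{t/2}$ on $V_{t/2}$. By (1), $\|p^2\|\le1$ and $\langle p^2,\psi_t\rangle=p(w)^2=1-e_{t/2}$. Hence $\operatorname{dist}(\psi_t,U)^2\le2e_{t/2}$. In particular, $v=P_U\psi_t$ has $\|v\|^2\ge\frac12$.

*Step 2.* Let $c$ be as in Definition 2. Since $\Sigma\succeq B^{-4}cc^\top$, the head of the current ranking can be written as $a=a'+Ac$, where $A\sim N(0,B^{-4})$ is independent of the Gaussian vector $a'$. Choose $r$ as in Lemma 1(b), and let
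$$M=P_UM^r_{a'\cdot\phi}P_U+A\,\omega_r\,vv^\top .$$
By Lemma 1 and Definition 2, $\|M-P_UM^r_{a\cdot\phi}P_U\|_{\rm op}\le|A|\chi$. Given $a'$, the first term of $M$ is fixed, and $A\omega_r\|v\|^2$ has density at most $D$.

Each of the following four requirements adds at most $\delta_0$ to the failure probability:

- $\mathbb E[s^4\mid a]\le B_1^4$;
- $|A|\le B_1$;
- the conclusion of Lemma 3;
- the conclusion of Lemma 2 for $M$, the vector $v/\|v\|$ and $\kappa=6B_1\lambda$.

When all four hold, $\|P_{V_t'}^\perp M\|_{\rm op}\le5B_1\lambda+B_1\chi=\kappa$. Therefore
$$\operatorname{dist}(v,V_t')^2\le24\pi DB_1\lambda/\delta_0\le\eta .$$
Since $V_t'\subseteq U$, Pythagoras' theorem gives $\operatorname{dist}(\psi_t,V'_t)^2\le2e_{t/2}+\eta$.

*Step 3* adds at most $\eta$, by Lemma 4. This proves (2).

As $e_1=0$, induction gives $e_t\le2\eta(t-1)\le1/64$ in all rounds, with probability at least $1-4J\delta_0$. By Lemma 5, the list then misses $w$ with probability at most $\delta_0$. ∎

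**Discussion.** The depth and size of the teacher enter only through $B$. The student never approximates the teacher, which may itself be impossible to learn. In Step 2, everything the teacher computes apart from $u$ is absorbed into the arbitrary matrix $M_0$ of Lemma 2. The $J$ rankings together form one pass over the data, made of $J$ runs from easy to hard.

### 2.3 Transfer by a single ranking

Fresh heads were used to make $U_t$ independent of the current head. With a single head this independence is lost. For a shallow teacher we can instead apply Lemma 2 to the uncompressed operator, but each round then amplifies the earlier error. The following lemma compensates by cubing the error first. It is a Newton–Schulz step for the series $\sum_t\psi_t=1/(1-\psi_1)$.

**Lemma 6.** Let $t\ge2$, $V_0=\mathcal P_0$ and $V_1=\mathcal P_1$. Suppose that $V_k\subseteq\mathcal P_k$ and $\operatorname{dist}(\psi_k,V_k)\le\eta$ for all $k<t$. Let $U_t$ be spanned by the products of total degree $t$ of five elements of $V_0\cup\dots\cup V_{t-1}$. Then $\operatorname{dist}(\psi_t,U_t)\le(2t\eta)^3$.

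*Proof.* Let $p_k=P_{V_k}\psi_k$, $Q=\sum_{k<t}p_k$ and $R=1-(1-\psi_1)Q$. The homogeneous parts of $R$ are
$$R_0=0,\qquad R_k=\psi_1p_{k-1}-p_k\quad(1\le k<t),\qquad R_t=\psi_1p_{t-1}.$$
By (1), $\|R_k\|\le2\eta$ for $k<t$. As formal power series,
$$\frac1{1-\psi_1}=Q(1+R+R^2)+\frac{R^3}{1-\psi_1}.$$
Compare the parts of degree $t$. The left side gives $\psi_t$, and the first term on the right gives an element of $U_t$. The second term gives at most $t^3$ products $\psi_{k_0}R_{k_1}R_{k_2}R_{k_3}$ with $1\le k_1,k_2,k_3<t$. Each has norm at most $(2\eta)^3$. ∎

**Theorem 2.** Let a $B$-bounded teacher satisfy $\mathbb E\|a\|_1\le B$, and let each coordinate of $\phi$ be a unit or an affine function. Suppose that each direction $\pm w$ occurring among these units carries at least one of them with activity at least $\alpha$. Then from one transfer ranking, with size and running time polynomial in $d,m,B,1/\alpha,1/\varepsilon,1/\delta$, a student can output a list that with probability at least $1-\delta$ contains all these directions to within $\varepsilon$.

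*Proof.* Take $T$ and $D$ as before, $\delta_0=\delta/(5mT)$ and $B_1=B/\delta_0$. Take the largest $\eta\le\delta_0/(1408DB_1T^3)$ for which $1/(2T\eta)$ is an integer, and let $\lambda=(2T\eta)^3$.

Split the ranking at random into $T-1$ sorted sublists of equal length. Given $a$, they are independent rankings by the head $a$. Make them long enough that Lemma 3, with $N=(TK)^5$, fails with probability at most $\delta_0$. For $t=2,3,\dots,T$, form $U_t$ as in Lemma 6, apply Select with the next sublist to obtain $V'_t$, and apply Trim with parameter $\eta^2/2$ to obtain $V_t$. Stop and sample as in Theorem 1.

Let $F=a\cdot\phi$. Except with probability $2\delta_0$, we have $\|a\|_1\le B_1$ and $\mathbb E[s^4\mid a]\le B_1^4$. For each $t$ and each unit of activity at least $\alpha$, choose $r$ by Lemma 1(b). Apply Lemma 2 to the uncompressed operator $M^r_F$, with $\kappa=7B_1\lambda$, decomposing $a$ as before with $c$ a coordinate vector. These events depend only on $a$, and all of them hold except with probability $mT\delta_0$.

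We show by induction that $\operatorname{dist}(\psi_t,V_t)\le\eta$ for all the directions. By Lemma 6, each $\psi_t$ is within $\lambda$ of $U_t$. By Lemma 1, $M^r_F$ is a combination of the operators $\psi_t\psi_t^\top$ with total absolute weight at most $B_1$. Hence
$$\|M^r_F-P_{U_t}M^r_FP_{U_t}\|_{\rm op}\le2B_1\lambda .$$
Lemma 3 now gives $\|P_{V'_t}^\perp M^r_F\|_{\rm op}\le\kappa$, and Lemma 2 gives
$$\operatorname{dist}(\psi_t,V'_t)^2\le224\pi DB_1T^3\eta^3/\delta_0\le\eta^2/2 .$$
Trimming adds at most $\eta^2/2$, which closes the induction. Since $\eta\le1/8$, Lemma 5 applies to each direction. The total failure probability is at most $(2+mT+T+m)\delta_0\le\delta$. ∎

## 3 Curriculum learning in a small network

Section 3.1 turns the list of directions into a trained network. Section 3.2 compares the result with what can be achieved under other orderings of the data.

### 3.1 Method

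Let $\mathcal L$ be a convex 1-Lipschitz loss, such as the hinge or logistic loss, and let $\mathcal R(f)=\mathbb E\,\mathcal L(yf(x))$. The student builds a hidden layer from the list, trains the output layer by SGD, and prunes the result.

**Theorem 3.** Let $B\ge1$ and $\varepsilon\in(0,1)$. There are $\chi=1/\mathrm{poly}(d,B,1/\varepsilon)$ and a student with the following guarantee. It uses $O(\log(dB/\varepsilon))$ rankings from a $B$-bounded teacher and one unsorted batch, with sample size and running time $\mathrm{poly}(d,B,1/\varepsilon)$. It outputs a one-hidden-layer ReLU network $\hat f$ with at most $\lceil25B^2/\varepsilon^2\rceil+2$ hidden units, and
$$\mathbb E\,\mathcal R(\hat f)\le\mathcal R(f)+\varepsilon$$
for every network $f=f_0+\sum_j\beta_ju_j$, of any width, in which $f_0$ is affine, $\|f_0\|+\sum_j|\beta_j|\le B$, and the teacher knows each unit $u_j$ within $\chi$.

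*Proof.* Let $\varepsilon_0=\varepsilon/(5B)$. Run the student of Theorem 1 with accuracy $\varepsilon_0$, failure probability $\varepsilon_0$ and $\alpha=\varepsilon_0^4$. Form the dictionary of all units $u_{w,b}$ with $w$ in the list and $b\in\varepsilon_0\mathbb Z\cap[0,2/\varepsilon_0]$.

*Approximation.* A unit of activity below $\alpha$ has norm at most $(3\alpha)^{1/4}\le2\varepsilon_0$, by Cauchy–Schwarz. Any other unit of $f$ has $b\le2/\varepsilon_0$. With probability at least $1-\varepsilon_0$ it is therefore within $2\varepsilon_0$ of a dictionary unit, and in any case its norm is at most $1$. Replace each $u_j$ by the nearest dictionary unit, or by zero if that is nearer. The resulting network $\tilde f$ satisfies $\mathbb E\|f-\tilde f\|\le3B\varepsilon_0$.

*Training.* Minimize $\mathcal R$ over networks on the dictionary with $\|f_0\|\le B$ and $\|\beta\|_1\le B$. This is a convex problem on a set of radius at most $\sqrt2B$ that contains $\tilde f$. The stochastic subgradients have second moment at most $G^2$, where $G^2$ is $d+1$ plus the size of the dictionary. After $k$ steps on the unsorted batch, averaged projected SGD has expected excess risk at most $\sqrt2BG/\sqrt k$ (Nemirovski et al., 2009). This is at most $B\varepsilon_0$ for polynomial $k$.

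*Pruning.* Following Maurey (Pisier, 1981), sample $\lceil\varepsilon_0^{-2}\rceil$ units of the trained network with probabilities proportional to $|\beta_j|$, and average the terms $\|\beta\|_1\operatorname{sgn}(\beta_j)u_j$. This estimate is unbiased, and its mean squared error is at most $B^2\varepsilon_0^2$. Two more units and an output bias implement the affine part.

Since $|\mathcal R(f)-\mathcal R(f')|\le\|f-f'\|$, the three errors sum to at most $5B\varepsilon_0=\varepsilon$. ∎

For the teachers of Theorem 2, and networks $f$ built from the teacher's own units, the same proof works with a single ranking. The polynomial then also depends on $m$ and $1/\alpha$.

### 3.2 Control conditions

To locate the source of the gain we consider three controls:

- **None:** the examples are unsorted.
- **Ideal:** the examples are sorted by their loss under the optimal hypothesis $\bar f$.
- **Output only:** the rankings come from a teacher whose representation is the single feature $\bar f$, with $\xi=0$ and a Gaussian head.

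We use the *continuous learning with errors* (CLWE) assumption. Let $\gamma=2\sqrt d$, let $\sigma\in(0,1)$ be any inverse polynomial in $d$, and let $w$ be a uniformly random unit vector. The assumption is that no polynomial-time algorithm distinguishes, with constant advantage, samples
$$(x,\ \gamma\,w\cdot x+e\bmod1),\qquad x\sim N(0,I_d),\quad e\sim N(0,\sigma^2),$$
from samples whose second entry is uniform and independent of $x$. Bruna et al. (2021) derive it from the quantum hardness of approximating worst-case lattice problems within polynomial factors. Our reduction follows Song et al. (2021) and Li et al. (2025), with the added observation that a ranking is stable under small noise.

Let $\Lambda(v)=d\,(4\operatorname{dist}(v,\mathbb Z)-1)$, a triangle wave. For a unit vector $w$, define a task by
$$\bar f(x)=\Lambda\big(\gamma\operatorname{clip}(w\cdot x)\big),\qquad\Pr(y=1\mid x)=\frac1{1+e^{-\bar f(x)}},\tag{3}$$
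where clip truncates to $[-\sqrt d,\sqrt d]$. The function $\bar f$ minimizes the logistic risk. Sorting by the ideal difficulty score is therefore sorting by $y\bar f(x)$.

**Theorem 4.** Assume CLWE, and fix $c_0>0$. Under each of the three controls, with any polynomial number of rankings, no polynomial-time student attains expected classification error at most $\frac12-c_0$ on all the tasks (3).

*Proof.* It suffices to treat the ideal control. Shuffling an ideal ranking gives unsorted examples, and an output-only ranking is an ideal ranking or its reverse.

Suppose that such a student uses $n$ examples in total. Take $n+1$ CLWE samples $(x_i,v_i)$ with $\sigma=(nd)^{-2}$. Generate labels and scores as in (3), using $\Lambda(v_i)$ in place of $\bar f(x_i)$. Give the student the first $n$ examples in sorted lists. Accept if it predicts the last label correctly from $x_{n+1}$.

If the $v_i$ are uniform and independent of the $x_i$, then the last label is a fair coin, independent of everything the student sees. We accept with probability $\frac12$.

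In the other case, with probability $1-o(1)$ all $|w\cdot x_i|\le\sqrt d$ and all $|e_i|\le\sigma\sqrt d$. Then
$$|\Lambda(v_i)-\bar f(x_i)|\le\Delta:=4d^{3/2}\sigma .$$
The simulated labels can be coupled with true labels so that all agree, except with probability $O(n\Delta)$.

The variable $\gamma\,w\cdot x\bmod1$ has density at most $2$, so $|\Lambda(\gamma\,w\cdot x)|$ has density at most $2/d$. Hence, except with probability $O(n^2\Delta)$, the true scores are more than $2\Delta$ apart. The simulated order is then the true order.

Since $n^2\Delta=4/\sqrt d$, we accept with probability at least $\frac12+c_0-o(1)$. This contradicts the assumption. ∎

**Corollary 1.** For the tasks (3), let the teacher's representation be the hidden layer of $\bar f$ together with a constant. Let $\bar a$ be the output layer of $\bar f$, let $\xi=0$, and let $\Sigma=\rho^2I$.

(i) If $\rho=d^{-C}$ for any fixed $C>0$, a polynomial-time student attains expected error $O(1/d)$ from one ranking.

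(ii) If $\rho=0$, then under CLWE no polynomial-time student attains expected error $0.49$ from any polynomial number of rankings.

*Proof.* The function $\bar f$ is a constant plus $O(d)$ units $u_{\pm w,b}$ with polynomially bounded weights, and one of these units has $b=0$. So in case (i), Theorems 2 and 3 apply with $B=\mathrm{poly}(d)$ and $\alpha=\frac12$. A shuffled random part of the ranking supplies the unsorted batch.

The logistic risk of $\bar f$ is $O(1/d)$, because $\Lambda(\gamma\,w\cdot x)$ has density $O(1/d)$ and clipping is exponentially rare. Classification error is at most the logistic risk divided by $\ln2$. Taking $\varepsilon=1/d$ proves (i). Case (ii) is the ideal control of Theorem 4. ∎

## 4 Summary and Discussion

We asked how much a teacher can pass to a student by sorting examples. With Gaussian inputs and a slightly noisy head, a few rankings pass on any non-negligible ReLU unit that is linearly decodable from the teacher's representation, however deep the teacher is. A small student then learns tasks that, under the CLWE assumption, it could not learn efficiently alone. This gives a mechanism by which a transferred curriculum can improve final accuracy on hard tasks, although we do not claim that it explains the experiments of Weinshall et al. (2018).

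We also asked what is lost by departing from the ideal difficulty score, and found that the departure can be the whole source of the gain. The ideal score depends on the hidden units only through the optimal hypothesis, in which their low-degree contributions may cancel. A slightly wrong head breaks this cancellation. The output-only control shows that the teacher's units are what matters: a noisy head on a perfect predictor is not enough.

The results have limits. The inputs are Gaussian, the polynomials have large exponents, and the permitted decoding error $\chi$ is correspondingly small. The student finds its hidden layer by a spectral method and uses SGD only for the output layer. It uses only the division of the list into lessons, so the theorems do not favor easy-first over hard-first presentation. We have not determined whether a single ranking suffices for an arbitrary teacher, or whether SGD on all layers can extract the same information.

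## References

Abbe, E., Cornacchia, E., and Lotfi, A. Provable advantage of curriculum learning on parity targets with mixed inputs. *NeurIPS*, 2023.

Awasthi, P., Tang, A., and Vijayaraghavan, A. Efficient algorithms for learning depth-2 neural networks with general ReLU activations. arXiv:2107.10209, 2021.

Bengio, Y., Louradour, J., Collobert, R., and Weston, J. Curriculum learning. *ICML*, 2009.

Boix-Adserà, E. Towards a theory of model distillation. arXiv preprint, 2024.

Bruna, J., Regev, O., Song, M. J., and Tang, Y. Continuous LWE. *STOC*, 2021.

Cornacchia, E. and Mossel, E. A mathematical model for curriculum learning for parities. *ICML*, 2023.

Daniely, A. Deep networks learn deep hierarchical models. arXiv:2601.00455, 2026.

Diakonikolas, I. and Kane, D. M. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669, 2024.

Diakonikolas, I., Diakonikolas, J., Wang, P., and Zarifis, N. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940, 2026.

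Gupta, S. and Karmalkar, S. Efficient knowledge distillation via curriculum extraction. arXiv preprint, 2025.

Hacohen, G. and Weinshall, D. On the power of curriculum learning in training deep networks. *ICML*, 2019.

Landau, Z., Vazirani, U., and Vidick, T. A polynomial time algorithm for the ground state of one-dimensional gapped local Hamiltonians. *Nature Physics*, 11, 2015.

*Learning mixtures of linear regressions in polynomial time.* arXiv:2612.50967.

*Learning ReLU networks with few negative output weights in polynomial time.* arXiv:2612.46329.

Li, K.-C. Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association*, 86, 1991.

Li, S., Zadik, I., and Zampetakis, M. On the hardness of learning one hidden layer neural networks. *ALT*, 2025.

Liu, A. and Li, J. Clustering mixtures with almost optimal separation in polynomial time. *STOC*, 2022.

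Medvedev, M., Attias, I., Cornacchia, E., Misiakiewicz, T., Vardi, G., and Srebro, N. Positive distribution shift as a framework for understanding tractable learning. arXiv:2602.08907, 2026.

Nemirovski, A., Juditsky, A., Lan, G., and Shapiro, A. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19, 2009.

Oseledets, I. V. Tensor-train decomposition. *SIAM Journal on Scientific Computing*, 33, 2011.

Pisier, G. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

Saglietti, L., Sarao Mannelli, S., and Saxe, A. An analytical theory of curriculum learning in teacher-student networks. *NeurIPS*, 2022.

Simon, B. and Wolff, T. Singular continuous spectrum under rank one perturbations and localization for random Hamiltonians. *Communications on Pure and Applied Mathematics*, 39, 1986.

Song, M. J., Zadik, I., and Bruna, J. On the cryptographic hardness of learning single periodic neurons. *NeurIPS*, 2021.

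Weinshall, D. and Amir, D. Theory of curriculum learning, with convex loss functions. *JMLR*, 21, 2020.

Weinshall, D., Cohen, G., and Amir, D. Curriculum learning by transfer learning: Theory and experiments with deep networks. *ICML*, 2018.

Zheng, Z. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116, 2026.
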